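\documentclass[12pt,a4paper]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\deferred}{\noindent\textbf{Proof.} Given in the Appendix.\medskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{On the tails and the propriety of the Jeffreys prior for
skew--symmetric models: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Rubio and Liseo states that the Jeffreys prior of the skewness
parameter $\lambda$ of a skew--symmetric model is symmetric, has tails of order
$|\lambda|^{-3/2}$, and is proper. We derive these properties in a few lines
from two identities for the Fisher information. The argument also gives the
constant in the tails, and shows that the theorem holds if and only if one
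integral, which the original proof tacitly treats as finite, converges. This
does not follow from the stated hypotheses: we give counterexamples to both the
tail order and propriety. A necessary and sufficient condition for propriety
alone is also obtained.
\end{abstract}

\section{Introduction}

A symmetric density $f$ can be turned into a model for asymmetric data by
multiplying it by the distribution function $G$ of another symmetric density
$g$. This produces the \emph{skew--symmetric} family
\begin{equation}\label{model}
s(y;\mu,\sigma,\lambda)=\frac{2}{\sigma}f\left(\frac{y-\mu}{\sigma}\right)
G\left(\lambda\frac{y-\mu}{\sigma}\right),\qquad y\in\R,
\end{equation}
with location $\mu\in\R$, scale $\sigma>0$ and skewness parameter
$\lambda\in\R$. Its best known member is the skew--normal distribution of
\cite{A85}, for which $f$ and $g$ are standard normal.

\cite{LL06} found that, in the skew--normal case, the Jeffreys prior of
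$\lambda$ is proper and decays like $|\lambda|^{-3/2}$. \cite{BGL13} obtained
similar results for the skew--$t$ distribution. The main result of \cite{RL13},
their Theorem 1, asserts these properties for the whole family (\ref{model})
under a set of assumptions called Condition S. (We refer throughout to the
arXiv version of that paper.) Theirs is the only proof of the general statement
that we know. It bounds the Fisher information $I(\lambda)$ from above, bounds
it from below beyond an auxiliary threshold, and then integrates the prior
separately near the origin and in the tails. Related tail results for other
priors appear in \citet[Theorem 2]{DLR18} and \citet[Proposition 1]{R26}. Both
impose a moment condition on $g$, and the latter again proceeds by separate
upper and lower bounds.

Two steps of the original proof are not justified. The upper bound contains an
integral, called $K$ below, which may be infinite. Also, integrability near the
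origin is inferred from pointwise finiteness of the prior. The first gap cannot
be closed, because the theorem as printed is false when $K=\infty$. We therefore
prove each of its assertions for exactly those models in which it is true.

Our proof rests on the identities
\[
|\lambda|^3I(\lambda)=\int_\R f(u/\lambda)\,u^2h(u)\,du,
\qquad
\int_\R I(\lambda)\,d\lambda=\int_\R|x|f(x)\,dx\int_\R h(u)\,du,
\]
where $h=g^2/[G(1-G)]$. The first one, like the formula for $I$ from which it
comes, is already in \cite{RL13}. Instead of estimating it twice, we pass to the
limit, which gives the tail order, its constant and the converse in one step.
The second is the familiar product rule for the integral of a multiplicative
convolution. It gives integrability near the origin with no local study of $I$.
No result from the literature is used in the proofs.

Section \ref{prior} states the corrected theorem and the criterion for
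propriety. Section \ref{posterior} deals with the posterior when location and
scale are unknown. Section \ref{examples} contains examples and counterexamples,
and Section \ref{discussion} some final comments. The proof of the main theorem
is the first item of the Appendix and does not depend on the other results.

\section{The Jeffreys prior of the skewness parameter}\label{prior}

Fix $(\mu,\sigma)=(0,1)$. The score for $\lambda$ in (\ref{model}) is
$xg(\lambda x)/G(\lambda x)$, so the Fisher information and the unnormalised
Jeffreys prior are
\begin{equation}\label{def}
I(\lambda)=2\int_\R x^2f(x)\frac{g(\lambda x)^2}{G(\lambda x)}\,dx,
\qquad p(\lambda)=\sqrt{I(\lambda)}.
\end{equation}
We work under the assumptions of \cite{RL13}.

\begin{description}
\item[Condition S] The densities $f$ and $g$ are continuous and positive on
$\R$, and
\begin{itemize}
\item[(i)] both are even;
\item[(ii)] $f$ is nonincreasing on $[0,\infty)$, and hence bounded;
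\item[(iii)] $I(\lambda)$ is finite for every real $\lambda$.
\end{itemize}
\end{description}

Since $I(0)=4g(0)^2\int_\R x^2f(x)\,dx$, Condition S implies that $f$ has a
finite second moment. The density $g$ enters our results through
\[
h(u)=\frac{g(u)^2}{G(u)[1-G(u)]},\qquad
K=\int_\R u^2h(u)\,du\in(0,\infty].
\]
The function $h$ is continuous, and it is even because $G(-u)=1-G(u)$.

\begin{theorem}\label{main}
Under Condition S, the following statements hold.
\begin{itemize}
\item[(i)] $p(\lambda)^2=\int_\R x^2f(x)h(\lambda x)\,dx
=2\int_0^\infty x^2f(x)h(\lambda x)\,dx$.
\item[(ii)] $p(-\lambda)=p(\lambda)$.
\item[(iii)] $|\lambda|^{3/2}p(\lambda)$ increases to $\sqrt{f(0)K}$ as
$|\lambda|\uparrow\infty$. Thus $p(\lambda)=O(|\lambda|^{-3/2})$ if and only if
$K<\infty$, and this order is then exact.
\item[(iv)] If $K<\infty$, then $p$ is integrable.
\end{itemize}
\end{theorem}
\deferred

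Parts (i)--(iv) correspond to the four assertions of \citet[Theorem 1]{RL13}.
By (iii), those assertions hold together if and only if $K<\infty$, so this
condition excludes no model for which the original theorem is true.

The prior can still be proper when its tails are heavier than
$|\lambda|^{-3/2}$. The next result determines when this happens. It does not
use S.iii, and so it also covers priors with a pole at the origin, a possibility
raised by \cite{RL13}. Put
\[
H(t)=\int_0^tu^2h(u)\,du,\qquad
A=\int_0^\infty\sqrt{\frac{f(x)}{x}}\,dx,\qquad
B=\int_0^\infty\sqrt{\frac{H(t)}{t^3}}\,dt.
\]

\begin{theorem}\label{exact}
Assume Condition S, except possibly S.iii. Then $p$ is integrable if and only if
$A<\infty$ and $B<\infty$. If S.iii also holds, then $p$ is integrable if and
only if $B<\infty$.
\end{theorem}
\deferred

\begin{remark}\upshape
\cite{RL13} ask that $g$ have support $\R$. We have read this as $g>0$, since
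their Remark 1 needs $g(0)>0$. If $g$ is only required to give positive mass to
every open interval, then Theorem \ref{main}(i)--(iii) and the first equivalence
in Theorem \ref{exact} hold with the same proofs. The exact range of validity of
each assertion is thus determined under either reading.
\end{remark}

\section{Existence of the posterior}\label{posterior}

When $\mu$ and $\sigma$ are unknown, the independence Jeffreys prior of
\cite{RL13} is $\sigma^{-1}p(\lambda)$. They show that it leads to a proper
posterior when $f$ is a scale mixture of normals, by using $G\le1$ and a theorem
of \cite{FS98}. A direct calculation can replace that theorem, and it makes the
mixture assumption unnecessary.

\begin{theorem}\label{post}
Assume Condition S, except possibly S.iii, and let $p$ be integrable. For any
$n\ge2$ distinct values $y_1,\dots,y_n$, observed independently from
(\ref{model}), the prior $\sigma^{-1}p(\lambda)$ yields a proper posterior.
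\end{theorem}
\deferred

The ingredients of this calculation are not new. The marginal density of two
observations in a location--scale model is due to \cite{BPV98}, and bounds on
$|x|f(x)$ are a standard way of controlling the likelihood in work on Bayesian
robustness, such as \cite{D15}.

\section{Examples and counterexamples}\label{examples}

\subsection{Normal and logistic skewing functions}

If $g$ is standard normal, then $h(u)\sim|u|g(u)$ as $|u|\to\infty$. If $g$ is
standard logistic, then $g=G(1-G)$, so that $h=g$ and $K=\pi^2/3$. In both cases
$h$ is bounded and $K<\infty$. Boundedness of $h$ gives S.iii whenever $f$ has a
finite second moment, and all four conclusions then hold. For the
skew--logistic model, in which $f=g$ and $f(0)=1/4$, we obtain
$I(\lambda)\sim\pi^2/(12|\lambda|^3)$.

\subsection{Student--$t$ skewing functions}

Let $g$ be the Student--$t$ density with $\nu>0$ degrees of freedom. As
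$u\to\infty$ we have $g(u)\sim c_\nu u^{-\nu-1}$ and
$1-G(u)\sim c_\nu u^{-\nu}/\nu$ for some $c_\nu>0$, whence
\[
u^2h(u)\sim\nu c_\nu u^{-\nu}.
\]
So $h$ is again bounded, but $K$ is finite only for $\nu>1$. In particular,
\emph{a normal $f$ and a Cauchy $g$ satisfy Condition S, and yet
$|\lambda|^{3/2}p(\lambda)\to\infty$}. This contradicts part (iii) of the
original theorem.

On the other hand, for each $\nu>0$ there is an $\varepsilon>0$ with
$H(t)=O(t^{1-\varepsilon})$ as $t\to\infty$, while $H(t)=O(t^3)$ as $t\to0$.
Hence $B<\infty$. Moreover, $A<\infty$ for a normal $f$ and for every
Student--$t$ density $f$. By Theorem \ref{exact} the prior is proper in all
these models, including those in which $f$ has no second moment.

\subsection{An improper Jeffreys prior}

Part (iv) of the original theorem can fail as well, even for bounded analytic
densities. The example is built on a classical type of integrable function that
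does not tend to zero at infinity.

\begin{remark}\label{improper}
Let $f$ be standard normal and let
\[
g(u)=\frac{c}{1+u^4\sin^2(\pi u)},
\]
where $c$ is a normalising constant. Then Condition S holds and $p$ is not
integrable.
\end{remark}
\deferred

\section{Discussion}\label{discussion}

Under Condition S, whether the Jeffreys prior has tails of order
$|\lambda|^{-3/2}$ and whether it is proper both depend on the skewing function
alone, through $K$ and $B$ respectively. The skew--normal and skew--logistic
models used in the applications of \cite{RL13} have $K<\infty$ and are not
affected by the correction. It does matter when the prior is approximated by a
Student--$t$ density with $1/2$ degrees of freedom, following \cite{BB07}. Such
an approximation has the right tail order exactly when $K<\infty$. We have not
considered censored samples, or skewing functions whose argument is nonlinear
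in $y$.

\section*{Appendix}

All integrands below are nonnegative, so changes of variable and of the order of
integration are valid whether or not the integrals are finite.

\subsection*{Proof of Theorem \ref{main}}

(i)--(ii) Average the integrand in (\ref{def}) over $x$ and $-x$. Since
$1/G+1/(1-G)=1/[G(1-G)]$, this gives
$I(\lambda)=\int_\R x^2f(x)h(\lambda x)\,dx$. The new integrand is even in $x$
and in $\lambda$.

\medskip\noindent
(iii) For $\lambda>0$ put $u=\lambda x$. As $\lambda\uparrow\infty$ we have
$f(u/\lambda)\uparrow f(0)$, so by monotone convergence
\[
\lambda^3I(\lambda)=\int_\R f(u/\lambda)\,u^2h(u)\,du\ \uparrow\ f(0)K.
\]

\noindent
(iv) The function $h$ is integrable, being continuous with $K<\infty$, and $f$
has a finite second moment. Integrating (i) over $\lambda$ first,
\[
\int_\R p(\lambda)^2\,d\lambda=\int_\R|x|f(x)\,dx\int_\R h(u)\,du<\infty.
\]
Hence $p\le1+p^2$ is integrable on $[-1,1]$, and by (iii) it is integrable
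outside this interval. \done

\subsection*{Proof of Theorem \ref{exact}}

Parts (i) and (ii) above did not use S.iii. Thus $p$ is integrable if and only
if $P=\int_0^\infty\sqrt{I(\lambda)/2}\,d\lambda$ is finite, where
$I(\lambda)/2=\int_0^\infty x^2f(x)h(\lambda x)\,dx$. For $a,\lambda>0$ define
\[
J_a(\lambda)=\int_0^ax^2h(\lambda x)\,dx=\frac{H(a\lambda)}{\lambda^3},
\qquad\text{so that}\qquad
\int_0^\infty\sqrt{J_a(\lambda)}\,d\lambda=\sqrt a\,B.
\]
Since $f\ge f(a)$ on $[0,a]$ and $f\le f(2^j)$ on $[2^j,2^{j+1}]$,
\begin{equation}\label{sandwich}
f(a)J_a(\lambda)\le\frac{I(\lambda)}{2}\le
\sum_{j\in\mathbb Z}f(2^j)J_{2^{j+1}}(\lambda).
\end{equation}
The left inequality with $a=1$ gives $P\ge\sqrt{f(1)}\,B$. With $a=1/\lambda$ it
gives
\[
P\ge\sqrt{H(1)}\int_0^\infty\sqrt{f(1/\lambda)}\,\lambda^{-3/2}\,d\lambda
=\sqrt{H(1)}\,A.
\]
As $f(1)$ and $H(1)$ are positive, both conditions are necessary.

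Conversely, the right inequality in (\ref{sandwich}) and the subadditivity of
the square root give
\[
P\le B\sum_{j\in\mathbb Z}\sqrt{2^{j+1}f(2^j)}\le2\sqrt2\,AB,
\]
because $\int_{2^{j-1}}^{2^j}\sqrt{f(x)/x}\,dx\ge\frac12\sqrt{2^jf(2^j)}$.

Finally, S.iii implies $A<\infty$. Indeed, $f$ is bounded on $(0,1]$, and on
$[1,\infty)$ we have $2\sqrt{f(x)/x}\le x^2f(x)+x^{-3}$, which is then
integrable. \done

\subsection*{Proof of Theorem \ref{post}}

Write $f_k=\sigma^{-1}f((y_k-\mu)/\sigma)$ and $\delta=\min_{i<j}|y_i-y_j|>0$.
Symmetry and unimodality give $2|x|f(x)\le1$, so $f_k\le1/\delta$ whenever
$|y_k-\mu|\ge\delta/2$. For each $\mu$ this covers all indices but at most one.
Since $G\le1$,
\[
0<\prod_{k=1}^ns(y_k;\mu,\sigma,\lambda)\le2^n\delta^{2-n}\sum_{i<j}f_if_j.
\]
The map $(\mu,\sigma)\mapsto(a,b)=((y_i-\mu)/\sigma,(y_j-\mu)/\sigma)$ has
absolute Jacobian $|y_i-y_j|/\sigma^3$. It is a bijection onto one of the two
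open half--planes bounded by $a=b$, each of which has mass $1/2$ under
$f(a)f(b)$. Therefore
\[
\int_0^\infty\!\!\int_\R f_if_j\,\frac{d\mu\,d\sigma}{\sigma}
=\frac{1}{2|y_i-y_j|}\le\frac1{2\delta}.
\]
The normalising constant of the posterior is thus positive and at most
$\binom n2(2/\delta)^{n-1}\int_\R p(\lambda)\,d\lambda$, which is finite. \done

\subsection*{Proof of Remark \ref{improper}}

Let $u=n+v$, with $n\ge1$ an integer and $|v|\le1/2$. From $n/2\le u\le3n/2$ and
$2|v|\le|\sin(\pi u)|\le\pi|v|$ we obtain
\begin{equation}\label{spike}
\tfrac12n^2|v|\le u^2|\sin(\pi u)|\le8n^2|v|.
\end{equation}
By the left inequality, the integral of $1/[1+u^4\sin^2(\pi u)]$ over
$|u-n|\le1/2$ is at most $2\pi/n^2$. So $c$ exists, and $g$ is an even,
continuous, positive density.

For $u\ge0$ we have $g(u)\le c$, $G(u)\ge1/2$ and
$1-G(u)\ge\int_u^{u+1}g(t)\,dt\ge c/[1+(1+u)^4]$. Hence
$h(u)\le2c[1+(1+|u|)^4]$ on $\R$. Since $f$ has moments of all orders,
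$I(\lambda)=\int_\R x^2f(x)h(\lambda x)\,dx$ is finite for every $\lambda$, and
Condition S holds.

By the right inequality in (\ref{spike}), $g\ge c/2$ on the interval
$|u-n|\le1/(8n^2)$. There $h\ge4g^2\ge c^2$ and $u^2\ge n^2/4$, so each of these
disjoint intervals contributes at least $c^2/16$ to the integral of $u^2h(u)$.
For $t\ge3$, at least $t/2$ of them lie in $[0,t]$. Thus $H(t)\ge c^2t/32$ for
$t\ge3$, so $B=\infty$, and $p$ is not integrable by Theorem \ref{exact}. \done

\end{document}
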